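\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs}
\usepackage{enumerate,amsmath,amssymb,amsthm}

\newcommand{\dif}{\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mQ{{\mathbb Q}}
\def\mR{{\mathbb R}}
\def\mW{{\mathbb W}}
\def\sF{{\mathscr F}}
\def\eps{\varepsilon}
\def\geq{\geqslant}
\def\leq{\leqslant}

\begin{document}

\allowdisplaybreaks
\title[A sharp uniqueness criterion for path-dependent MVSDEs]{A sharp uniqueness criterion for non-degenerate path-dependent McKean-Vlasov stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study uniformly elliptic McKean-Vlasov stochastic differential equations whose drift and diffusion coefficients have modulus of continuity $\omega$ in the past of the path and modulus $\rho$ in the law. First, we prove a Wasserstein stability estimate for path-dependent equations. Second, we deduce uniqueness in law under an explicit integral test involving $\omega$ and $\rho$ jointly. Third, we show that solutions exist and that the Euler particle scheme converges under this test. Finally, we construct an equation with two solutions whenever the test fails. In particular, suppose that the dependence on the law is Lipschitz. Then uniqueness holds for every H\"older exponent above $1/2$ in the path. It can fail at the exponent $1/2$, although all the equations with a frozen law are well posed there. For $\omega(r)=\sqrt r\,\log^{-\beta}(1/r)$, it is guaranteed exactly when $\beta\geq3/4$.
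\end{abstract}

\maketitle

\section{Introduction}

In a McKean-Vlasov stochastic differential equation (MVSDE), the law of the solution enters the coefficients. Such equations go back to McKean \cite{mckean} and describe the limits of large systems of interacting particles \cite{sz}. If the particles have memory, the coefficients also depend on the past of the path.

Before a model of this kind can be simulated or fitted to data, it has to determine a law on path space. Liu and Qiao \cite{lq} therefore began their study of maximum likelihood estimation with a well-posedness theorem, which extends the one in \cite{dq} to path-dependent coefficients. If the coefficients have modulus of continuity $\omega$ in the path and $\rho$ in the law, their condition reads
\begin{equation}\label{osgood}
\int_{0^+}\frac{r\,\dif r}{\omega(r)^2+\rho(r)^2}=\infty .
\end{equation}
It excludes every H\"older exponent below one. Their statistical results also assume that the noise does not degenerate. This leads to the question of which pairs $(\omega,\rho)$ determine the law when the noise is non-degenerate.

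Several parts of this question have been studied. For coefficients without memory, Chaudru de Raynal and Frikha \cite{cf} treated H\"older, law-dependent diffusion coefficients by the parametrix method. Frikha and Li \cite{fl} used that method for equations without law dependence that involve particular path functionals. Huang and Wang \cite{hw} treated one-dimensional path-dependent MVSDEs with H\"older diffusion by the Yamada-Watanabe method, which requires the diffusion coefficient to be a function of the present state. The closest positive result is due to Kulik and Scheutzow \cite{ks}. They proved uniqueness in law for non-degenerate delay equations, without law dependence, whose diffusion coefficient is H\"older of order greater than $1/2$ in the uniform norm. On the negative side, Bergerhausen, Nikolaev and Pr\"omel \cite{bnp} found non-uniqueness for MVSDEs with a H\"older diffusion coefficient that is Lipschitz in the law. Their equations are degenerate, and one of the two solutions is identically zero.

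In this paper we answer the question for the uniformly elliptic equation
\begin{equation}\label{eq}
\dif X_t=b(t,X,\mu)\,\dif t+\sigma(t,X,\mu)\,\dif W_t,\qquad X_0=\xi,\qquad \mu=\cL(X).
\end{equation}
Here $\cL(X)$ is the law of the path, and the coefficients at time $t$ depend on the path and on its law up to time $t$. For $0<x\leq1$ put
\begin{equation}\label{S}
S(x):=\int_x^1\frac{\omega(r)}{r^{3/2}}\,\dif r,
\end{equation}
and let $H(x)$ be the unique positive number such that
\begin{equation}\label{H}
H(x)^{1/2}\exp\big\{H(x)^{1/4}S(x)\big\}=\frac{x}{\rho(x)} .
\end{equation}
Under monotonicity assumptions on the two moduli, we prove that \emph{uniqueness in law holds for all bounded, uniformly elliptic equations with moduli $(\omega,\rho)$ if and only if}
\begin{equation}\label{test}
\int_0^1H(x)\,\frac{\dif x}{x}=\infty .
\end{equation}

If $\omega(r)=r^\alpha$ with $\alpha>1/2$, then (\ref{test}) is (\ref{osgood}) with $\omega$ deleted. If $\omega(r)=\sqrt r$, then (\ref{test}) fails even for $\rho(r)=r$. In that case all the equations with a frozen law are well posed, but a Lipschitz dependence on the single number $\mE\cos X_t$ can produce two solutions. For $\rho(r)=r$ and $\omega(r)=\sqrt r\,\log^{-\beta}(1/r)$, the transition occurs at $\beta=3/4$. We measure laws in the Wasserstein distance of order one, whereas \cite{lq} uses order two, allows degenerate noise and obtains strong solutions. So our theorem does not contain theirs.

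The main difficulty is that uniqueness for the frozen equations is not enough. One needs to know, almost up to a constant factor, how their laws respond to a change of $\sigma$. We use the idea of steering a process by a drift and compensating by a change of measure, which is the generalized coupling method of \cite{hms,ks}. A single such coupling gives only a H\"older estimate of the response. We build one control for each dyadic scale and take differences of the corresponding densities. This decomposes the underlying probability into pieces, and on each piece a change of $\sigma$ becomes a small displacement of the path. The effects of the different scales multiply, which produces the exponential in (\ref{H}). Our example shows that this multiplication really occurs.

Section \ref{stab} contains the stability estimate, and Section \ref{uni} derives uniqueness from it. Existence and the convergence of a numerical scheme are proved in Section \ref{num}. The example in Section \ref{exam} shows that (\ref{test}) is necessary.

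The letters $C$ and $c$ stand for positive constants that can vary between occurrences. Unless we say otherwise, they depend only on the dimension, the time horizon, the moduli and the constant $K$ below.

\section{The stability of path-dependent SDEs}\label{stab}

This section sets up the notation and estimates the distance between an approximate solution and an exact one.

Fix $T>0$. Let $C_T^d:=C([0,T];\mR^d)$ and $\|w\|_t:=\sup_{s\leq t}|w(s)|$. For matrices, $\|\cdot\|$ is the Hilbert-Schmidt norm. Let $\cP_1$ be the set of probability measures on $C_T^d$ with a finite first moment, and put
$$
\mW_t(\mu,\nu):=\inf_\pi\int\|w-v\|_t\,\pi(\dif w,\dif v)=\sup_f\int f\,\dif(\mu-\nu).
$$
Here $\pi$ runs over the couplings of $\mu$ and $\nu$, and $f$ over the functions with $|f(w)-f(v)|\leq\|w-v\|_t$. Filtrations satisfy the usual conditions, $W$ is a $d$-dimensional Brownian motion, and $\mE|\xi|^2<\infty$. The coefficients $b$ and $\sigma$ are Borel maps from $[0,T]\times C_T^d\times\cP_1$ to $\mR^d$ and $\mR^{d\times d}$. We assume, for some $K\geq1$:
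\begin{enumerate}
\item[(${\bf H}_0$)] The functions $\omega,\rho:[0,\infty)\to[0,\infty)$ vanish exactly at $0$. The ratios $\omega(r)/\sqrt r$ and $\rho(r)/\sqrt r$ are nondecreasing. The ratios $\rho(r)/r$ and, for some $\alpha<1$, $\omega(r)/r^\alpha$ are nonincreasing.
\item[(${\bf H}_1$)] For all $t,w,v,\mu,\nu$,
\begin{align*}
&|b(t,w,\mu)-b(t,v,\nu)|+\|\sigma(t,w,\mu)-\sigma(t,v,\nu)\|\\
&\qquad\leq K\omega(\|w-v\|_t)+K\rho(\mW_t(\mu,\nu)).
\end{align*}
\item[(${\bf H}_2$)] $|b|\leq K$, and $\sigma$ is symmetric with $K^{-1}I\leq\sigma\leq KI$.
\end{enumerate}

By (${\bf H}_0$), both moduli are continuous, increasing and subadditive, and $\omega(\zeta r)\leq\zeta\omega(r)$, $\rho(\zeta r)\leq\zeta\rho(r)$ for $\zeta\geq1$. Only their behavior near $0$ matters. Symmetry is no restriction, since replacing $\sigma$ by $(\sigma\sigma^*)^{1/2}$ does not change the laws of the solutions. We extend (\ref{S}) by $S(x):=0$ for $x\geq1$.

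In the rest of this section, $b$ and $\sigma$ do not depend on $\mu$. Let $\tau$ be a stopping time. We call a continuous adapted process $X$ with $\mE\|X\|_T<\infty$ an \emph{It\^o process after $\tau$} if $\dif X_s=B_s\dif s+\Sigma_s\dif W_s$ for $s>\tau$, with progressively measurable $B$ and $\Sigma$. Its \emph{residual} is
$$
r_s:=|B_s-b(s,X)|+\|\Sigma_s-\sigma(s,X)\| .
$$
We write $r(s,t)$ for the essential supremum of the residual over $(s,t]$, with $r(t,t):=0$.

\begin{theorem}\label{stability}
Suppose that $b,\sigma$ do not depend on $\mu$ and that $({\bf H}_0)$--$({\bf H}_2)$ hold. There are constants $A,C,h_0>0$ with the following property. Let $X$ be an It\^o process after $0$, and let $\bar X$ be a weak solution of Eq.(\ref{eq}) with the same initial law. For $t\leq T$ and $0<h\leq h_0$, put $t_i:=(t-ih)^+$. Then
\begin{equation}\label{main}
\mW_t(\cL(X),\cL(\bar X))\leq C\sqrt h\,\sum_{i\geq0}2^i\,\mE\,\Phi_h\big(r(t_{i+1},t_i)\big),
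\end{equation}
where $\Phi_h(\eta):=\eta\exp\{Ah^{1/4}S(\eta)\}$ and $\Phi_h(0):=0$.
\end{theorem}

The proof needs two lemmas. In both, $0<h\leq1$, the time $t'\leq T$ is deterministic, and $\tau$ is a stopping time with $t'-h\leq\tau\leq t'$. We put $p:=\mP(\tau<t')$. The process $X$ is an It\^o process after $\tau$ with $r(\tau,t')\leq\eta$, where $0<\eta\leq1/(4K)$ is deterministic. Thus $\|\Sigma^{-1}\|\leq C$ on $(\tau,t']$. We write
$$
\dif R_s:=(B_s-b(s,X))\,\dif s+(\Sigma_s-\sigma(s,X))\,\dif W_s .
$$

\begin{lemma}\label{control}
Let $\eta\leq q\leq1/2$ and $a:=\eta/q$. There is a progressively measurable $\mR^d$-valued process $U$ with $|U|\leq Cq(ah)^{-1/2}$ such that the processes
\begin{equation}\label{GD}
G_s:=q+\int_\tau^sU_v\cdot\dif W_v,\qquad D_s:=\int_\tau^s(1-G_v)\,\dif R_v-\int_\tau^s\Sigma_vU_v\,\dif v
\end{equation}
satisfy, on $[\tau,t']$,
$$
|G-q|\leq q/8,\qquad \mE\sup|D|^2\leq C\eta^2a^2h\,p .
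$$
\end{lemma}

\begin{proof}
Let $m_*$ be the least integer $m\geq0$ with $8^ma>1/16$, and put $\ell_m:=8^m\eta a\sqrt h$. We define $U$ in consecutive stages $m=0,\dots,m_*$, the first of which starts at $\tau$. During a stage $m<m_*$, set
$$
y:=\frac{D}{\ell_m},\qquad\varphi:=1-|y|^2,\qquad U:=\frac{14\eta^2}{\ell_m\varphi}\,\Sigma^{-1}y .
$$
The stage ends when $\varphi$ reaches $\sqrt a$, or when $G$ has moved by $2^{-m-4}q$ from its value at the start of the stage, or at $t'$. Each stage starts with $|y|\leq1/8$. The equations for $(G,D)$ are Lipschitz up to the end of the stage, so they have a unique solution. In stage $m_*$ we take $U=0$ until $t'$. The bounds on $U$ and $G$ follow from this definition.

Fix $m<m_*$ and put $\gamma:=\eta^2/\ell_m^2$. Then $\gamma\geq\gamma h=64^{-m}a^{-2}\geq1$, and
$$
\dif y=\ell_m^{-1}(1-G)\,\dif R-14\gamma\varphi^{-1}y\,\dif s .
$$
The first term has drift at most $\sqrt\gamma\leq\gamma$, and its diffusion matrix has squared norm at most $\gamma$. As a function of $y$, $\varphi^{-4}$ has gradient $8\varphi^{-5}y$ and Hessian $8\varphi^{-5}I+80\varphi^{-6}yy^*$. By the It\^o formula, the drift of $\varphi^{-4}$ is at most
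$$
\gamma\varphi^{-6}(52-112|y|^2)\leq\gamma(C-\varphi^{-6}).
$$
Hence, if the stage runs from $\tau'$ to $\tau''$,
$$
\mE\Big[\varphi_{\tau''}^{-4}+\gamma\int_{\tau'}^{\tau''}\varphi_s^{-6}\,\dif s\,\Big|\,\sF_{\tau'}\Big]\leq C(1+\gamma h)\leq C64^{-m}a^{-2}.
$$
So $\varphi$ reaches $\sqrt a$ with conditional probability at most $C64^{-m}$. Since $|U|^2\leq C\eta^2\gamma\varphi^{-6}$, we also get $\mE[|G_{\tau''}-G_{\tau'}|^2\,|\,\sF_{\tau'}]\leq C64^{-m}q^2$. By the Chebyshev inequality, the stage ends before $t'$ with conditional probability at most $C16^{-m}$.

Consequently, for $m\leq m_*$, stage $m$ starts before $t'$ with probability at most $p\prod_{i<m}(C16^{-i})\leq C128^{-m}p$. During a stage $m<m_*$ we have $|D|\leq\ell_m$. During stage $m_*$, the Doob inequality bounds the conditional second moment of $\sup|D|$ by $C(\ell_{m_*}^2+\eta^2h)\leq C\ell_{m_*}^2$. Thus
$$
\mE\sup|D|^2\leq C\sum_m\ell_m^2\,128^{-m}p\leq C\ell_0^2\,p ,
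$$
as required.
\end{proof}

The next lemma exchanges the residual for a displacement of the path.

\begin{lemma}\label{split}
Put $a_k:=2^k\eta$, and define $n$ by $1/2<a_n\leq1$. We can write $\mP=\sum_{k=0}^np_k\mQ^k$, where $0<p_k\leq\eta/a_k$ and each $\mQ^k$ is a probability equivalent to $\mP$, so that the following holds. Under $\mQ^k$ there is an It\^o process $Y^k$ after $\tau$, equal to $X$ on $[0,\tau]$, whose residual $r^k$ satisfies
$$
\|Y^k-X\|_{t'}\leq\zeta_ka_k^2\sqrt h,\qquad r^k(\tau,t')\leq K\zeta_k\big(\omega(a_k^2\sqrt h)+a_k^{3/2}\big).
$$
Here $\zeta_k\geq1$ on $\{\tau<t'\}$, $\zeta_k=0$ elsewhere, and $\mE^{\mQ^k}\zeta_k\leq Cp$.
\end{lemma}

\begin{proof}
For $1\leq k\leq n$, let $(U^k,G^k,D^k)$ be given by Lemma \ref{control} with $q=2^{-k}$. For $k=0$ and $k=n+1$, define these processes by (\ref{GD}) with $U=0$, taking $q=1$ and $q=0$ respectively. For $0\leq k\leq n$ put
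$$
Z^k:=G^k-G^{k+1},\qquad V^k:=U^k-U^{k+1},\qquad\Delta^k:=D^k-D^{k+1}.
$$
We keep $Z^k$ and $\Delta^k$ constant before $\tau$ and after $t'$, and set $V^k=0$ there. Then $\sum_kZ^k=1$, and
\begin{equation}\label{bounds}
\tfrac5{16}\leq2^kZ^k\leq\tfrac98,\qquad|V^k|\leq\frac{C2^{-k}}{\sqrt{a_kh}},\qquad\mE\sup|\Delta^k|^2\leq C\eta^2a_k^2h\,p .
\end{equation}
For $k=n$ the last bound uses $a_n>1/2$. Each $Z^k$ is a martingale with a deterministic initial value $p_k\in[2^{-k-1},2^{-k}]$. Define
$$
\dif\mQ^k:=p_k^{-1}Z^k_{t'}\,\dif\mP,\qquad Y^k:=X+\Delta^k/Z^k .
$$
Then $\mP=\sum_kp_k\mQ^k$ and $\mQ^k\leq3\mP$.

We now drop the index $k$. By the Girsanov theorem, $\tilde W:=W-\int Z^{-1}V\dif s$ is a $\mQ$-Brownian motion. Write $\Gamma:=\Sigma-\sigma(\cdot,X)$. On $(\tau,t']$ we have $\dif\Delta=-Z\,\dif R-\Sigma V\dif s$, and therefore
\begin{align*}
\dif X&=B\,\dif s+\Sigma\,\dif\tilde W+Z^{-1}\Sigma V\dif s,\\
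Z^{-1}\dif\Delta&=-(B-b(s,X))\,\dif s-\Gamma\,\dif\tilde W-Z^{-1}(\Gamma+\Sigma)V\dif s,\\
\Delta\,\dif(Z^{-1})&=-Z^{-2}\Delta V^*\dif\tilde W,\\
\dif\langle\Delta,Z^{-1}\rangle&=Z^{-1}\Gamma V\dif s .
\end{align*}
In the sum of these four lines, the drift terms containing $V$ cancel:
$$
\dif Y=b(s,X)\,\dif s+\big(\sigma(s,X)-Z^{-2}\Delta V^*\big)\,\dif\tilde W .
$$
Put $\zeta_k:={\bf 1}_{\{\tau<t'\}}+C\sup|\Delta^k|/(\eta a_k\sqrt h)$ with $C$ large. By (\ref{bounds}),
$$
|\Delta/Z|\leq\zeta_ka_k^2\sqrt h,\qquad\|Z^{-2}\Delta V^*\|\leq\zeta_ka_k^{3/2},\qquad\mE^{\mQ}\zeta_k\leq3\mE\zeta_k^2\leq Cp .
$$
The bound on the residual now follows from (${\bf H}_1$).
\end{proof}

\begin{proof}[Proof of Theorem \ref{stability}]
The constants $A\geq1$ and $a_*\in(0,1)$ will be chosen in Step 4. Until then, $C$ does not depend on them or on $h$.

{\bf Step 1.} We collect some properties of $\Phi:=\Phi_h$.

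Put $\Psi(\eta):=\Phi(\eta)/\eta$ and $\eps(a):=h^{1/4}\omega(a)/\sqrt a$. The function $\eps$ is nondecreasing, and $a\Psi'(a)=-A\eps(a)\Psi(a)$ on $(0,1)$. Take $h_0\leq1$ so small, depending on $A$, that for $h\leq h_0$
$$
A\eps(1)\leq1/6,\qquad x^{-Ax}\leq2\quad\mbox{for }0<x\leq\eps(1).
$$
Then $\Psi\geq1$ is nonincreasing, $\Phi$ is increasing and subadditive, and
\begin{equation}\label{phi1}
\Phi(\zeta\eta)\leq\zeta\Phi(\eta)\quad(\zeta\geq1),\qquad\Phi(\zeta\eta)\leq\zeta^{5/6}\Phi(\eta)\quad(\zeta\leq1).
\end{equation}
For $0<a\leq1$ we have $\omega(a^2\sqrt h)\leq a\eps(a)$ and $\Psi(a\eps(a))\leq\eps(a)^{-A\eps(a)}\Psi(a)$. Hence
\begin{equation}\label{phi2}
\Phi\big(\omega(a^2\sqrt h)\big)\leq2a\eps(a)\Psi(a),\qquad\Phi(a^{3/2})\leq a^{5/4}.
\end{equation}
For $a\leq1/2$, integration over $[a,2a]$ gives $\Psi(a)-\Psi(2a)\geq\frac{\log2}{2}A\eps(a)\Psi(a)$. So, with $a_k$ and $n$ as in Lemma \ref{split},
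\begin{equation}\label{phi3}
\sum_{k=0}^n\eps(a_k)\Psi(a_k)\leq\frac4A\Psi(\eta).
\end{equation}

{\bf Step 2.} We reduce the theorem to a bound on one constant.

Replace each entry $g$ of $b$ and $\sigma$ by $\inf_{v}\{g(s,w+v)+l\|v\|_s\}$. The new coefficients are Lipschitz in $w$ and converge uniformly to $b,\sigma$ as $l\to\infty$. For large $l$ they satisfy (${\bf H}_1$) and (${\bf H}_2$) with a constant depending only on $d$ and $K$. With respect to them, $X$ and $\bar X$ have residuals at most $r+o(1)$ and $o(1)$. By the triangle inequality and the subadditivity of $\Phi$, it suffices to prove (\ref{main}) for Lipschitz coefficients, with constants independent of the Lipschitz constant. So we assume that $b$ and $\sigma$ are Lipschitz.

Fix $f$ with $|f(w)-f(v)|\leq\|w-v\|_t$. Let $X^{s,w}$ equal $w$ on $[0,s]$ and solve the equation afterwards, and put $u(s,w):=\mE f(X^{s,w})$. Given $X$ and a stopping time $\tau\leq t_i$, let $X^{[\tau]}$ equal $X$ up to $\tau$ and solve the equation afterwards, driven by the same Brownian motion. The flow property gives
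\begin{equation}\label{flow}
\mE u(t_i,X^{[\tau]})=\mE u(\tau,X).
\end{equation}
Let $\kappa$ be the least constant such that
\begin{equation}\label{kappa}
\big|\mE[u(t_i,X)-u(\tau,X)]\big|\leq\kappa\,2^i\,\mE\Phi(r(\tau,t_i))
\end{equation}
for all $i$, all filtered spaces, all stopping times $\tau$ with values in $[t_{i+1},t_i]$, and all It\^o processes $X$ after $\tau$ with $\mE r(\tau,t_i)<\infty$.

This constant is finite. Indeed, $u(t_i,\cdot)$ is Lipschitz, and the Burkholder-Davis-Gundy inequality, applied on short consecutive intervals, bounds $\mE\|X-X^{[\tau]}\|_{t_i}$ by a multiple of $\mE r(\tau,t_i)$. These two bounds involve the Lipschitz constant of the coefficients, and we use them only to know that $\kappa<\infty$.

Summing (\ref{kappa}) over $i$ with $\tau=t_{i+1}$, we see that (\ref{main}) follows from
\begin{equation}\label{goal}
\kappa\leq C\sqrt h .
\end{equation}

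We record two consequences of (\ref{kappa}). Suppose that $\|w-v\|_{t_i}\leq\delta$. The process $X^{t_i,w}+(v-w)(t_i\wedge\cdot)$ equals $v$ on $[0,t_i]$, stays within $\delta$ of $X^{t_i,w}$, and has residual at most $K\omega(\delta)$. Applying (\ref{kappa}) to it on $[t_{j+1},t_j]$ for $j<i$, we get
$$
|u(t_i,w)-u(t_i,v)|\leq\delta+\kappa2^i\Phi(K\omega(\delta)).
$$
Thus, if $\|w-v\|_{t_i}\leq\zeta a^2\sqrt h$ with $\zeta\geq1$ and $0<a\leq1$, then (\ref{phi1}) and (\ref{phi2}) give
\begin{equation}\label{modu}
|u(t_i,w)-u(t_i,v)|\leq C2^i\zeta a\big(a\sqrt h+\kappa\eps(a)\Psi(a)\big).
\end{equation}
Next, put $p:=\mP(\tau<t_i)$. As $b$ and $\sigma$ are bounded, $\mE\|X-X^{[\tau]}\|_{t_i}\leq C\sqrt h\,(p+\mE r(\tau,t_i))$. Using (\ref{flow}), and (\ref{modu}) with $a=1$ on the event $\{\tau<t_i\}$, we obtain
\begin{equation}\label{crude}
\big|\mE[u(t_i,X)-u(\tau,X)]\big|\leq C2^i\big(\sqrt h+\kappa h^{1/4}\big)\big(p+\mE r(\tau,t_i)\big).
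\end{equation}

{\bf Step 3.} We show that a deterministic bound $r(\tau,t_i)\leq\eta$ implies
\begin{equation}\label{det}
\big|\mE[u(t_i,X)-u(\tau,X)]\big|\leq C\Theta\,2^i\,\Phi(\eta)\,p,
\end{equation}
where
$$
\Theta:=\frac{\sqrt h}{a_*}+\kappa\Big(\frac1A+a_*^{1/4}+\frac{h^{1/4}}{a_*}\Big).
$$

For $\eta>1/(4K)$ this follows from (\ref{crude}). Otherwise apply Lemma \ref{split} with $t'=t_i$. The expectation in (\ref{det}) equals $\sum_kp_k(I_k+I_k')$, where
$$
I_k:=\mE^{\mQ^k}[u(t_i,X)-u(t_i,Y^k)],\qquad I_k':=\mE^{\mQ^k}[u(t_i,Y^k)-u(\tau,Y^k)].
$$
By (\ref{modu}),
$$
|I_k|\leq C2^ip\,a_k\big(a_k\sqrt h+\kappa\eps(a_k)\Psi(a_k)\big).
$$
If $a_k\leq a_*$, we apply (\ref{kappa}) to $Y^k$ under $\mQ^k$. Together with (\ref{phi1}) and (\ref{phi2}), it gives
$$
|I_k'|\leq C2^ip\,\kappa a_k\big(\eps(a_k)\Psi(a_k)+a_k^{1/4}\big).
$$
If $a_k>a_*$, then (\ref{crude}) gives $|I_k'|\leq C2^ip(\sqrt h+\kappa h^{1/4})$. Multiply these bounds by $p_k\leq\eta/a_k$ and add them. One of the sums is bounded by (\ref{phi3}), and the others are geometric. This proves (\ref{det}).

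{\bf Step 4.} We pass to general residuals.

Let $X$ and $\tau$ be as in (\ref{kappa}). For $m\in{\mathbb Z}$ define
$$
\tau_m:=t_i\wedge\inf\{s\geq\tau:\ r(\tau,s)>2^m\}.
$$
The residual of $X^{[\tau_m]}$ after $\tau$ is at most $2^m$. Apply (\ref{det}) to this process with the starting time $\tau_{m-1}$. By (\ref{flow}),
$$
\big|\mE[u(\tau_m,X)-u(\tau_{m-1},X)]\big|\leq C\Theta\,2^i\,\Phi(2^m)\,\mP\big(r(\tau,t_i)>2^{m-1}\big).
$$
As $m\to\infty$, $\mE u(\tau_m,X)$ tends to $\mE u(t_i,X)$ by dominated convergence. As $m\to-\infty$, it tends to $\mE u(\tau,X)$, because (\ref{flow}) and (\ref{kappa}) bound the difference by $\kappa2^i\Phi(2^m)$. Moreover, (\ref{phi1}) gives $\sum_{m:\,2^{m-1}<x}\Phi(2^m)\leq C\Phi(x)$.

Summing over $m$, we find that (\ref{kappa}) holds with $C\Theta$ in place of $\kappa$. Thus $\kappa\leq C\Theta$. Choose $A$ large and $a_*$ small, and then $h_0$ small, so that the coefficient of $\kappa$ in $C\Theta$ is at most $1/2$. Since $\kappa<\infty$, this proves (\ref{goal}).
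\end{proof}

\begin{remark}\label{frozen}
Taking $r=0$ shows that equations without law dependence have uniqueness in law for every $\omega$ allowed by $({\bf H}_0)$, including $\omega(r)=\sqrt r$. If $r\leq\eta$, the choice $h=h_0(1+S(\eta))^{-4/5}$ gives
$$
\mW_T(\cL(X),\cL(\bar X))\leq C\eta\exp\{CS(\eta)^{4/5}\}.
$$
For H\"older exponents above $1/2$ the function $S$ is bounded, so the law is a Lipschitz function of the coefficients.
\end{remark}

\section{The uniqueness of path-dependent MVSDEs}\label{uni}

We now let the coefficients depend on the law and show that (\ref{test}) is sufficient. The function $H$ is continuous and nondecreasing, because $S$ decreases and $x/\rho(x)$ is nondecreasing.

\begin{theorem}\label{unique}
Suppose that $({\bf H}_0)$--$({\bf H}_2)$ and (\ref{test}) hold. Then any two weak solutions of Eq.(\ref{eq}) with the same initial law have the same law.
\end{theorem}

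\begin{proof}
Let $\mu$ and $\nu$ be the two laws, and put $m(t):=\mW_t(\mu,\nu)$. This function is continuous and nondecreasing, and $m(0)=0$. With respect to the frozen coefficients $b(\cdot,\cdot,\mu)$ and $\sigma(\cdot,\cdot,\mu)$, the second solution has residual at most $K\rho(m(s))$ at time $s$. By Theorem \ref{stability},
\begin{equation}\label{mineq}
m(t)\leq C\sqrt h\,\sum_{i\geq0}2^i\,\Phi_h\Big(\rho\big(m((t-ih)^+)\big)\Big),\qquad t\leq T,\quad h\leq h_0 .
\end{equation}

Suppose that $m$ is not identically zero. Let $s_0$ be its last zero, and take $s_1>s_0$ with $m(s_1)\leq1$. Fix $\lambda>0$ with $\lambda H(1)\leq h_0$ and $A\lambda^{1/4}\leq1$. By (\ref{test}), the continuous function
$$
s\mapsto6s+\lambda\int_{m(s)}^1H(y)\,\frac{\dif y}{y},\qquad s_0<s\leq s_1,
$$
tends to infinity as $s\downarrow s_0$. So it attains its minimum at some $t$. Put $x:=m(t)>0$ and $h:=\lambda H(x)$. For $s_0<s\leq t$, minimality gives
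$$
6(t-s)\leq\lambda\int_{m(s)}^xH(y)\,\frac{\dif y}{y}\leq h\log\frac{x}{m(s)} .
$$
Hence $m((t-ih)^+)\leq e^{-6i}x$ for all $i$. By (${\bf H}_0$) and (\ref{phi1}), the $i$th term of the sum in (\ref{mineq}) is at most $2^ie^{-5i/2}\Phi_h(\rho(x))$.

Since $\rho(x)\geq\rho(1)x$, (\ref{phi1}) also gives $\Phi_h(\rho(x))\leq C\rho(x)\exp\{Ah^{1/4}S(x)\}$. Therefore, by (\ref{H}),
$$
x\leq C\sqrt\lambda\,\rho(x)H(x)^{1/2}\exp\{H(x)^{1/4}S(x)\}=C\sqrt\lambda\,x .
$$
The constant $C$ does not depend on $\lambda$, so a small $\lambda$ gives a contradiction.
\end{proof}

\section{The numerical approximation of path-dependent MVSDEs}\label{num}

This section treats the Euler particle scheme, which was analyzed under Lipschitz conditions in \cite{lq,bl}. The classical compactness argument \cite{sz} gives both the existence of solutions and, through Theorem \ref{unique}, the convergence of the scheme.

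Let $(\xi^i,W^i)$, $1\leq i\leq N$, be independent copies of $(\xi,W)$. For an integer $M\geq1$ put $\underline s:=\lfloor sM/T\rfloor T/M$, and define
$$
\dif Y^i_s=b\big(s,Y^i_{\underline s\wedge\cdot},\mu^{N,M}_{\underline s}\big)\,\dif s+\sigma\big(s,Y^i_{\underline s\wedge\cdot},\mu^{N,M}_{\underline s}\big)\,\dif W^i_s,\qquad Y_0^i=\xi^i,
$$
where $\mu_s^{N,M}:=\frac1N\sum_{j=1}^N\delta_{Y^j_{s\wedge\cdot}}$.

\begin{theorem}\label{exist}
Under $({\bf H}_0)$--$({\bf H}_2)$, Eq.(\ref{eq}) has a weak solution. If (\ref{test}) also holds and $\mu$ is the law of the solution, then
$$
\lim_{N,M\to\infty}\mE\,\mW_T(\mu_T^{N,M},\mu)=0 .
$$
\end{theorem}

\begin{proof}
The coefficients are bounded, so the laws of $Y^1$ are tight and $\mE\|Y^1\|_T^2$ is bounded in $N$ and $M$. The mean of $\mu_T^{N,M}$ is $\cL(Y^1)$, and a tight set of measures with bounded second moments is relatively compact for $\mW_T$. By the Markov inequality, the laws of $\mu_T^{N,M}$ are tight on $(\cP_1,\mW_T)$.

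Take $\phi\in C_c^\infty(\mR^d)$, times $s<t$, and a bounded continuous function $g$ of the path up to time $s$. For $\nu\in\cP_1$ put
$$
F(\nu):=\int g(w)\Big[\phi(w(t))-\phi(w(s))-\int_s^t{\mathcal A}\phi(v,w,\nu)\,\dif v\Big]\nu(\dif w),
$$
where ${\mathcal A}\phi(v,w,\nu):=b(v,w,\nu)\cdot\nabla\phi(w(v))+\frac12{\rm tr}\big(\sigma^2(v,w,\nu)\nabla^2\phi(w(v))\big)$. The function $F$ is bounded and continuous.

By the It\^o formula, $F(\mu_T^{N,M})$ is the average of $N$ orthogonal martingale increments plus a discretization error. Since $\mE\|Y^i-Y^i_{\underline v\wedge\cdot}\|_v\leq CM^{-1/2}$, assumptions (${\bf H}_0$) and (${\bf H}_1$) give
$$
\mE|F(\mu_T^{N,M})|\leq C_{\phi,g}\big(N^{-1/2}+\omega(M^{-1/2})+\rho(M^{-1/2})\big).
$$
Apply this to a countable determining family of $(\phi,s,t,g)$, and use the law of large numbers at time $0$. Every limit in distribution of $\mu_T^{N,M}$ is then almost surely a solution of the martingale problem for Eq.(\ref{eq}) with initial law $\cL(\xi)$, and hence the law of a weak solution \cite{sv}. This proves existence.

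Under (\ref{test}), every such limit equals $\mu$ by Theorem \ref{unique}. So $\mW_T(\mu_T^{N,M},\mu)\to0$ in probability, and the second moment bound gives convergence in mean.
\end{proof}

\section{An example}\label{exam}

In this section we show that (\ref{test}) is necessary.

\begin{theorem}\label{counter}
Suppose that $({\bf H}_0)$ holds and that (\ref{test}) fails. Then for every $d\geq1$ and $T>0$ there is a coefficient $\sigma$ which, together with $b=0$, satisfies $({\bf H}_1)$ and $({\bf H}_2)$ for some $K$, and for which Eq.(\ref{eq}) with $\xi=0$ has two strong solutions with different laws. If $d=1$ and $\rho(x)=x$, then $\sigma(t,w,\mu)$ can be chosen to depend on $\mu$ only through $\int\cos v(t)\,\mu(\dif v)$.
\end{theorem}

The volatility will be constant on each of a sequence of short time intervals. At each dyadic scale, one term of the coefficient estimates the volatility on the preceding interval and adds a small multiple of the estimated deviation to the next one. Coarser terms also measure what the finer terms have added, so the mean effects multiply. The dependence on the law feeds the total mean effect back as the next input.

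\begin{proof}
It suffices to treat $d=1$, since we can append independent Brownian coordinates.

{\bf Step 1.} We choose the time intervals and the gains.

As (\ref{test}) fails, the nonincreasing sequence $H(2^{-i})$, $i\geq1$, is summable. Put
$$
h_k:=\frac{2}{k(k+1)}\sum_{i=1}^ki\,H(2^{-i}).
$$
This sequence is nonincreasing, $\sum_kh_k=2\sum_iH(2^{-i})<\infty$, and $k(k+1)h_k$ is nondecreasing. Hence
\begin{equation}\label{hk}
h_k\geq H(2^{-k}),\qquad h_l\geq h_k/4\quad\mbox{for }k\leq l\leq2k .
\end{equation}
Let $s_k:=\sum_{l\geq k}h_l$ and $J_k:=(s_{k+1},s_k]$, so that $J_{k+1}$ immediately precedes $J_k$. For $1\leq j<k$ put
$$
\delta_{j,k}:=4^{-j}\sqrt{h_k},\qquad\eps_{j,k}:=64\cdot2^j\,\omega(\delta_{j,k}).
$$
When $h_k\leq1$ we have $\eps_{j,k}\leq64\,\omega(1)h_k^{1/4}$. So we can fix $k_0\geq2$ such that $s_{k_0}\leq T\wedge1$ and $\eps_{j,k}\leq1/8$ for $k\geq k_0$. From now on $k\geq k_0$. By (\ref{hk}) and (${\bf H}_0$),
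\begin{equation}\label{slow}
\eps_{j,l}\geq\eps_{j,k}/2\quad\mbox{for }k\leq l\leq2k .
\end{equation}

{\bf Step 2.} We construct the dependence on the path.

Divide $J_k$ into $n_j:=4^{j+2}$ intervals of equal length. For such an interval $I$, with endpoints $v<v'$, put
$$
c_I(w):=|I|^{-1/2}\Big(2w\big(\tfrac{v+v'}2\big)-w(v)-w(v')\Big),
$$
and let
$$
Q_{j,k}(w):=\Big(\frac1{n_j}\sum_Ic_I(w)^2\Big)^{1/2}.
$$
Let $\chi_j$ be the projection of $\mR$ onto $[-2^{-j},2^{-j}]$. We consider arrays indexed by $1\leq j<k$, $k\geq k_0$, whose $(j,k)$ entry is at most $2^{-j}/8$ in absolute value. Define such an array $z(w)$ by
\begin{equation}\label{z}
z_{j,k}(w)=\eps_{j,k}\,\chi_j\Big(\log\big(Q_{j,k+1}(w)\vee e^{-2}\big)-\sum_{i\leq j}z_{i,k+1}(w)\Big).
\end{equation}
The right-hand side is a contraction of ratio $1/4$ for the norm $\sup_{j,k}2^{-j}|z_{j,k}|$. So (\ref{z}) has a unique solution, which is the limit of the iterates starting from $0$.

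The logarithmic term in (\ref{z}) is Lipschitz for $\|\cdot\|_{s_{k+1}}$ with constant $C_02^jh_k^{-1/2}$, where $C_0$ is absolute. By (\ref{hk}),
$$
\sum_{i\leq j}2C_0\eps_{i,k+1}2^ih_{k+1}^{-1/2}\leq C_02^jh_k^{-1/2}.
$$
Hence the iteration preserves the bound
$$
|z_{j,k}(w)-z_{j,k}(v)|\leq2C_0\eps_{j,k}2^jh_k^{-1/2}\|w-v\|_{s_{k+1}} .
$$
Also $|z_{j,k}|\leq64\,\omega(\delta_{j,k})$. With $r:=\|w-v\|_{s_{k+1}}>0$, these two bounds and (${\bf H}_0$) give
\begin{align}
\sum_{j<k}|z_{j,k}(w)-z_{j,k}(v)|&\leq C\sum_{j<k}\omega(\delta_{j,k})\min\{1,r/\delta_{j,k}\}\nonumber\\
&\leq C\omega(r)\sum_{j<k}\min\big\{(\delta_{j,k}/r)^{1/2},(r/\delta_{j,k})^{1-\alpha}\big\}\leq C\omega(r).\label{zmod}
\end{align}

{\bf Step 3.} We construct two processes.

The variables $c_I(W)$ are Wiener integrals of distinct Haar functions. They are therefore independent standard normal variables, and they are independent of the increments of $W$ over the intervals $J_k$. Put $\nu_{j,k}:=\log Q_{j,k}(W)$. The variable $Q_{j,k}(W)^2$ has mean $1$ and variance $2/n_j$, so the Chebyshev inequality gives
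\begin{equation}\label{noise}
\mP(|\nu_{j,k}|\leq2^{-j-1})\geq\mP\big(|Q_{j,k}(W)^2-1|\leq2^{-j-1}\big)\geq1/2 .
\end{equation}
For $\theta\in\{0,1\}$, define a random array by
\begin{equation}\label{Z}
Z^\theta_{j,k}=\eps_{j,k}\,\chi_j\Big(\theta2^{-k-1}+\sum_{j<i\leq k}Z^\theta_{i,k+1}+\nu_{j,k+1}\Big).
\end{equation}
The right-hand side is a contraction of ratio $1/8$ for the norm $\sup_{j,k}2^j|Z_{j,k}|$, and it is nondecreasing in $\theta$ and in the array. So the solution is unique and $Z^1\geq Z^0$. Moreover, $Z^\theta_{j,k}$ is a function of the $\nu_{i,l}$ with $l\geq k+1$.

Put
$$
\sigma_k^\theta:=\exp\Big\{\theta2^{-k}+\sum_{j<k}Z^\theta_{j,k}\Big\}.
$$
Let $X^\theta$ be the stochastic integral, with respect to $W$, of the process equal to $\sigma_k^\theta$ on $J_k$ and to $1$ after $s_{k_0}$. Then
$$
\log Q_{j,k+1}(X^\theta)=\log\sigma^\theta_{k+1}+\nu_{j,k+1}.
$$
The truncation at $e^{-2}$ in (\ref{z}) has no effect, because $\chi_j$ already takes its least value there. Thus (\ref{Z}) says that $Z^\theta$ solves (\ref{z}) with $w=X^\theta$. By uniqueness,
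\begin{equation}\label{ident}
Z^\theta_{j,k}=z_{j,k}(X^\theta).
\end{equation}

{\bf Step 4.} We bound the mean difference of the two volatilities from below.

Put $m_{j,k}:=\mE(Z^1_{j,k}-Z^0_{j,k})\geq0$. On the event $\{|\nu_{j,k+1}|\leq2^{-j-1}\}$, the argument of $\chi_j$ in (\ref{Z}) has absolute value at most $2^{-j}(\frac14+\frac18+\frac12)$ for both values of $\theta$. So $\chi_j$ acts as the identity there. This event is independent of the variables $Z^\theta_{i,k+1}$. By (\ref{noise}) and $Z^1\geq Z^0$,
$$
m_{j,k}\geq\frac{\eps_{j,k}}2\Big(2^{-k-1}+\sum_{j<i\leq k}m_{i,k+1}\Big).
$$
We iterate this inequality, keeping only the first indices smaller than the original $k$. By (\ref{slow}),
\begin{align*}
2^{-k}+\sum_{j<k}m_{j,k}&\geq\sum_{n=0}^{k-1}2^{-k-n}\sum_{1\leq j_1<\dots<j_n<k}\ \prod_{l=1}^n\frac{\eps_{j_l,k+l-1}}2\\
&\geq2^{-k}\prod_{j<k}\Big(1+\frac{\eps_{j,k}}8\Big)\geq2^{-k}\exp\Big\{\frac1{16}\sum_{j<k}\eps_{j,k}\Big\}.
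\end{align*}
Since $\omega(r)/\sqrt r$ is nondecreasing,
\begin{align*}
\frac1{16}\sum_{j<k}\eps_{j,k}=4h_k^{1/4}\sum_{j<k}\frac{\omega(\delta_{j,k})}{\sqrt{\delta_{j,k}}}&\geq2h_k^{1/4}\Big(S\big(4^{-k}\sqrt{h_k}\big)-S\big(\sqrt{h_k}/4\big)\Big)\\
&\geq2h_k^{1/4}S(2^{-k})-C .
\end{align*}
In the last step we used $S(x)\leq\omega(1)\log(1/x)$. The exponents defining $\sigma_k^\theta$ are bounded and ordered, so
\begin{equation}\label{gain}
\mE(\sigma_k^1-\sigma_k^0)\geq c\,2^{-k}\exp\{2h_k^{1/4}S(2^{-k})\}.
\end{equation}

{\bf Step 5.} We construct the dependence on the law.

Let $\mu^\theta:=\cL(X^\theta)$ and
$$
F_k(\mu):=\int|w(s_k)-w(s_{k+1})|\,(\mu-\mu^0)(\dif w).
$$
With $x:=2^{-k}$, we get from (\ref{gain}), (\ref{hk}) and (\ref{H}) that
$$
F_k(\mu^1)=\sqrt{2h_k/\pi}\;\mE(\sigma_k^1-\sigma_k^0)\geq cx^2/\rho(x).
$$
In particular $\mu^1\neq\mu^0$. Since $\rho(y)\geq\min\{1,y/x\}\rho(x)$ and $\rho(x)\geq\rho(1)x$, there is $c_1>0$ such that $\rho(F_k(\mu^1))\geq c_12^{-k}$ for all $k$.

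For $t\in J_k$ define
\begin{align*}
a(t,\mu)&:=\min\big\{2^{-k},\,2c_1^{-1}\rho\big(F_{k+1}(\mu)^+\big)\big\},\\
\sigma(t,w,\mu)&:=\exp\Big\{a(t,\mu)+\sum_{j<k}z_{j,k}(w)\Big\},
\end{align*}
and set $\sigma:=1$ for all other $t$. Assumption (${\bf H}_2$) is clear. Assumption (${\bf H}_1$) follows from (\ref{zmod}), the subadditivity of $\rho$, and the bound $|F_{k+1}(\mu)-F_{k+1}(\nu)|\leq2\mW_t(\mu,\nu)$ for $t\in J_k$. On $J_k$ we have $a(t,\mu^\theta)=\theta2^{-k}$. By (\ref{ident}), both $X^0$ and $X^1$ are strong solutions of Eq.(\ref{eq}).

Finally, let $\rho(x)=x$ and $t\in J_k$. Given the $\nu_{i,l}$ with $l\geq k+1$, the variable $X_t^\theta$ is centered normal with variance $\langle X^\theta\rangle_t$, by the independence noted in Step 3. These variances are bounded, and $\sigma_l^1\geq\sigma_l^0$ for all $l$. By (\ref{gain}), (\ref{hk}) and the square of (\ref{H}),
\begin{align*}
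\mE\cos X_t^0-\mE\cos X_t^1&=\mE\big(e^{-\langle X^0\rangle_t/2}-e^{-\langle X^1\rangle_t/2}\big)\\
&\geq c\,h_{k+1}\,\mE(\sigma_{k+1}^1-\sigma_{k+1}^0)\geq c_22^{-k}
\end{align*}
for some $c_2>0$. So the same two processes are solutions if we take instead
$$
a(t,\mu):=\min\Big\{2^{-k},\,c_2^{-1}\Big(\mE\cos X^0_t-\int\cos v(t)\,\mu(\dif v)\Big)^+\Big\}.
$$
This proves the last assertion.
\end{proof}

Say that a pair $(\omega,\rho)$ \emph{guarantees well-posedness} if every equation satisfying (${\bf H}_1$) and (${\bf H}_2$), with any $K$, has a weak solution, unique in law, for every square-integrable initial condition. Our results combine as follows.

\begin{corollary}\label{final}
Under $({\bf H}_0)$, and for every $d$ and $T$, the pair $(\omega,\rho)$ guarantees well-posedness if and only if (\ref{test}) holds. This condition takes the following forms.
\begin{enumerate}[(i)]
\item If $\int_0^1\omega(r)r^{-3/2}\dif r<\infty$, for example if $\omega(r)=r^\alpha$ with $1/2<\alpha<1$, it is $\int_0^1x\rho(x)^{-2}\dif x=\infty$.
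\item If $\rho(x)=x$, it is
$$
\int_0^1\Big(\frac{\log(2+S(x))}{2+S(x)}\Big)^4\,\frac{\dif x}x=\infty .
$$
\item If $\rho(x)=x$ and $\omega(r)=\sqrt r\,\log^{-\beta}(1/r)$ near $0$, with $\beta\geq0$, it is $\beta\geq3/4$.
\end{enumerate}
\end{corollary}

\begin{proof}
The equivalence follows from Theorems \ref{unique}, \ref{exist} and \ref{counter}. In (i), the exponential in (\ref{H}) is bounded, so $H(x)$ is comparable to $x^2/\rho(x)^2$. In (ii), $y:=H^{1/4}$ solves $yS=2\log(1/y)$, so $y$ is comparable to $\log(2+S)/(2+S)$.

In (iii), put $v:=\log(1/x)$. For $\beta<1$, $S(x)$ is comparable to $v^{1-\beta}$ when $v$ is large. The integral $\int^\infty v^{-4(1-\beta)}\log^4v\,\dif v$ diverges exactly when $\beta\geq3/4$. The case $\beta\geq1$ follows by monotonicity.
\end{proof}

\begin{remark}
Condition (\ref{test}) does not split into separate conditions on $\omega$ and $\rho$. With $v=\log(1/r)$, take $\omega(r)=\sqrt r\,v^{-3/4}\log v$ and $\rho(r)=r\sqrt v$ near $0$. By Corollary \ref{final}, both $(\omega,r)$ and $(r^{3/4},\rho)$ guarantee well-posedness. For the pair $(\omega,\rho)$, however, $H(r)$ is comparable to $v^{-1}(\log\log v/\log v)^4$. So (\ref{test}) fails, and some equation with these moduli has two solutions.
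\end{remark}

\end{document}
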